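# The fitness value of information in social groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A cue seen by a whole population of solitary organisms can raise its long-term log growth rate by at most $I$, the mutual information between cue and environment. Many organisms, however, reproduce in groups whose success depends on several phenotypes at once. We determine what a cue can be worth to them. The model has clonal groups, independent years, finitely many environments and phenotypes, and a cue common to all groups. If the $k$ members of a group hedge their bets independently, the least upper bound on the fitness value of $I$ nats, over all cues and fitness functions, is exactly

$$
F_k(I)=\inf_{0<\alpha<1}\ \frac{k}{\alpha}\left[I+\log\frac{\Gamma(1-\alpha)}{\Gamma(1-\alpha/k)}\right]-\gamma(k-1),
$$

where $\gamma$ is Euler's constant. This equals $I$ when $k=1$. For each $k\ge2$ it is of order $\sqrt I$ for weak cues and equals $kI+k\log I+O(1)$ for strong ones. If subsets of members share unlimited developmental noise in an arbitrary pattern, the same law holds within an additive constant independent of $I$, with $k$ replaced by the fractional covering number of the pattern. For independently hedging members, we also find the exact law when their prior knowledge differs, and the greatest possible value of each particular cue.

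## 1 Introduction

Day length, rainfall and the calls of neighbors all help organisms prepare for conditions that have not yet arrived. Often the preparation is collective. The cells of a colony or the siblings in a brood may gain little from a phenotype unless their partners adopt suitable phenotypes as well. A general account of what information is worth has to cover such cases.

Bergstrom and Lachmann [1] proposed measuring that worth by long-term growth.

> **Definition:** The *fitness value* $G$ of a cue is the best expected log growth rate available to a genotype that responds to the cue, minus the best rate available to one that does not.

Following Kelly [2], they related $G$ to the mutual information $I$ between cue and environment. Whatever the fitness matrix, $G\le I$, and equality is possible [1, 3, 4]. They suggested that this bound would help in the study of communication, since it can be applied without knowing what a signal is for.

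The difficulty is that their organisms do not interact. Later models allow cues to be exchanged or pooled [5, 6], but the resulting value is still a mutual information. Rivoire and Leibler [7] showed that the bound can fail when individuals make independent sensing errors. Here we keep the original, population-wide cue and let fitness depend on the joint phenotype of a group. Does the information in a cue still limit its value, and if so, what is the limit?

For clonal groups whose $k$ members randomize independently, the limit is exactly $F_k(I)$. When some members can randomize together, the limit is governed, within an additive constant, by an effective group size that need not be an integer. The bound $G\le I$ holds universally if and only if some source of randomness reaches every member (Theorem 1). For independent members, Theorem 2 gives the exact limit when prior knowledge differs, and Theorem 3 gives it for each particular cue.

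Several ideas in the proofs come from elsewhere. Letting an uninformed type guess the cue is the argument of [1, 3]. Our guesses use Poisson–Dirichlet weights and their stability property [8, 9]. Related Poisson constructions are used to simulate communication channels [10, 11, 12], where the sharp asymptotic cost $I+\log I+1-\gamma$ was recently found by Li [13]. Finner's inequality [14] has been used to limit correlations in networks [15], and fractional covers play a similar role in counting hypergraphs [16].

## 2 A basic model

Each year, every founder gives rise to a group of $k$ genetically identical members. All groups meet the same environment $\Phi$ and can observe the same cue $C$. The pair $(\Phi,C)$ is drawn afresh each year. As in [1], the population is large, so its growth factor in a year is the average output of its groups. All logarithms are natural.

Suppose first that a group leaves $w_\phi>0$ founders if all its members match the environment $\phi$, and none otherwise. Member $i$ adopts phenotype $\phi$ with probability $r_i(\phi)$, independently of its partners. The expected log growth rate is

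$$
\sum_\phi p(\phi)\Big[\log w_\phi+\sum_{i=1}^k\log r_i(\phi)\Big].
$$

This is greatest when every $r_i$ equals the environmental distribution $p$, and it is then $\mathbb E\log w_\Phi-kH(\Phi)$. With the cue, $H(\Phi)$ is replaced by $H(\Phi\mid C)$. Hence

$$
G=k\,I(\Phi;C).
$$

If the founder could make one random choice for the whole group, we would instead recover $G=I(\Phi;C)$. One might guess that the largest value of a cue is always its information multiplied by a whole number of decision makers. Two examples show otherwise.

## 3 Two illustrative examples

### Example 1

Take independently developing pairs and two equally likely environments. A pair has the following fitness.

| | Both phenotype 1 | Both phenotype 2 | Mixed |
|---|---|---|---|
| Environment 1 | 9 | 1 | 0 |
| Environment 2 | 1 | 9 | 0 |

Replacing the two members' probabilities of phenotype 1 by their mean $r$ cannot reduce fitness. With $v=r(1-r)\le 1/4$, the product of the growth factors in the two environments is

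$$
\big(9r^2+(1-r)^2\big)\big(r^2+9(1-r)^2\big)=9-36v+100v^2\le 9 .
$$

The best uninformed rate is therefore $\log3$, attained without hedging.

Now let a cue name the environment correctly with probability $(1+\varepsilon)/2$. Following it gives the rate $(1+\varepsilon)\log3$, so $G\ge\varepsilon\log3$. Its information is only $\varepsilon^2/2+O(\varepsilon^4)$. At 55% accuracy, $I\approx0.005$ while $G>0.109$. No constant multiple of $I$ bounds the value of a cue to a pair.

### Example 2

Take three members, each pair of which shares a source of developmental noise. There are $n=q^2$ equally likely environments, and the cue is perfect. Fitness is 1 if all three members match the environment and 0 otherwise.

Label the environments by the triples of residues modulo $q$ that sum to zero. In an uninformed group, let each source supply a uniform residue. Each member sees two residues and chooses the triple that completes them. All three then choose any given environment with probability $q^{-3}=n^{-3/2}$. Lemma 2(b) below shows that no strategy has a higher expected log growth rate. Thus

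$$
G=\tfrac32\log n=\tfrac32\,I .
$$

This group behaves like one and a half decision makers.

## 4 Extending the model

Let $(\Phi,C)$ have any finite joint distribution. Member $i$ chooses a phenotype $x_i$ from a finite set, and the group leaves an expected $w(\phi,x_1,\dots,x_k)\ge0$ founders. We assume only that in each environment some joint phenotype has positive fitness.

A *network* is a family $\mathcal E$ of nonempty subsets of $\{1,\dots,k\}$ that includes the singletons. The members of each $e\in\mathcal E$ share a *source* $\omega_e$, uniform on $[0,1]$. Sources are independent of one another, of $(\Phi,C)$, and of the sources in other groups and years. A source can be split into any number of independent ones.

A strategy specifies measurable rules $x_i=f_i\big(C,(\omega_e)_{e\ni i}\big)$. Its growth factor and expected log growth rate are

$$
u(\phi,c)=\mathbb E_\omega\, w\big(\phi,f(c,\omega)\big),\qquad R=\mathbb E\log u(\Phi,C).
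$$

Let $R_{\rm inf}$ be the supremum of $R$ over all strategies, and $R_{\rm no\,inf}$ the supremum over those that ignore $C$. Both are finite, and $G=R_{\rm inf}-R_{\rm no\,inf}$.

Two numbers describe the network. The *covering number* $\kappa$ is the smallest number of sources that together reach everyone. The *fractional covering number* is

$$
\tau=\min\Big\{\sum_e y_e:\ y_e\ge0,\ \ \sum_{e\ni i}y_e\ge1\ \text{ for every } i\Big\}.
$$

We have $1\le\tau\le\kappa\le k$. Also, $\tau=1$ exactly when one source reaches every member. In Example 2, $\tau=3/2$ and $\kappa=2$.

For real $d\ge1$, put

$$
\Lambda_d(s)=\log\frac{\Gamma(1-ds)}{\Gamma(1-s)},\qquad
F_d(I)=\inf_{0<s<1/d}\frac{I+\Lambda_d(s)}{s}-\gamma(d-1). \tag{1}
$$

The substitution $\alpha=ds$ gives the formula in the abstract.

> **Theorem 1.** Fix a network on $k$ members. Let $G^*(I)$ be the supremum of $G$ over all finite models with this network and with $I(\Phi;C)\le I$. Then, for every $I\ge0$,
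> $$F_\tau(I)\ \le\ G^*(I)\ \le\ \min\big\{F_\kappa(I),\ F_\tau(I)+\tau\log(2k)+\log2\big\}.$$
> In particular, $G^*(I)=F_\tau(I)$ whenever $\tau=\kappa$.

The exact case includes independent members, for which $\tau=k$. It also includes a filament in which neighbors share a source, for which $\tau=\lceil k/2\rceil$. The classical result is the case $F_1(I)=I$.

To see the shape of the law, fix $d>1$. By (5) below, $\Lambda_d$ is a strictly convex cumulant generating function, with

$$
\Lambda_d'(0)=\gamma(d-1),\qquad \Lambda_d''(0)=\frac{\pi^2(d^2-1)}6 .
$$

The function

$$
D_d(s)=s\Lambda_d'(s)-\Lambda_d(s)
$$

increases strictly from $0$ to $\infty$ on $(0,1/d)$. For $I>0$, the minimum in (1) occurs where $D_d(s)=I$. Expanding at the two ends of the interval gives

$$
\begin{aligned}
F_d(I)&\sim\pi\sqrt{(d^2-1)I/3} &&(I\to0),\\
F_d(I)&=d\big[I+\log I+1-\log\Gamma(1-1/d)\big]-\gamma(d-1)+o(1) &&(I\to\infty).
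\end{aligned}\tag{2}
$$

For all $I\ge0$ and $d\ge1$ we also have

$$
dI\le F_d(I)\le d\,[\,I+\log(2+I)+2\,]. \tag{3}
$$

The left side follows from $\Lambda_d(s)\ge s\Lambda_d'(0)$. For the right side, take $ds=(1+I)/(2+I)$ and use $1\le\Gamma(x)\le1/x$ on $(0,1]$.

Thus, in every network, $G^*(I)/I\to\tau$ as $I\to\infty$. In every network with $\tau>1$, $G^*(I)$ is of order $\sqrt I$ as $I\to0$.

## 5 Bounding the value of a cue

An uninformed group can imitate an informed one if its members guess the cue and happen to agree. We need a good distribution of guesses and a good way of agreeing.

### Choosing the guesses

For $t>1$, let $S_t$ be the positive stable variable with $\mathbb E e^{-\lambda S_t}=\exp(-\lambda^{1/t})$. We use three standard facts [9, 17]. First, for independent copies $S_{t,c}$ and numbers $a_c\ge0$,

$$
\sum_c a_cS_{t,c}\ \overset{\rm law}{=}\ \Big(\sum_c a_c^{1/t}\Big)^tS_t . \tag{4}
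$$

Second,

$$
\mathbb E S_t^{\,s}=e^{\Lambda_t(s)}\quad(-\infty<s<1/t),\qquad \mathbb E\log S_t=\gamma(t-1). \tag{5}
$$

Third, if $\xi_1<\xi_2<\cdots$ is a unit-rate Poisson process on $(0,\infty)$, then $Z(t)=\sum_j\xi_j^{-t}$ has the law of $\Gamma(1-1/t)^tS_t$. Consequently

$$
m(t):=\mathbb E\log Z(t)=t\log\Gamma(1-1/t)+\gamma(t-1).
$$

Setting $s=1/(dt)$ in (1) gives

$$
F_d(I)=\inf_{t>1}\big\{d\,tI+d\,m(t)-m(dt)\big\}. \tag{6}
$$

The next lemma allows each guesser some background knowledge $B_i$, which we need in Section 7.

> **Lemma 1.** Let $B_1,\dots,B_\ell$ be functions of $\Phi$, and put $I_i=I(\Phi;C\mid B_i)$. Let $\beta_i\ge1$, $t_i>1$ and $T=\sum_i\beta_it_i$. There are random distributions $\rho_i(\cdot\mid b)$ on the cue values, independent of $(\Phi,C)$, such that for every function $u\ge0$,
> $$\mathbb E\log\sum_c u(\Phi,c)\prod_i\rho_i(c\mid B_i)^{\beta_i}\ \ge\ \mathbb E\log u(\Phi,C)-\sum_i\beta_i\big[t_iI_i+m(t_i)\big]+m(T).$$

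*Proof.* Give each cue value $c$ its own independent Poisson process $(\xi_{c,j})_j$, and put $Z_c(t)=\sum_j\xi_{c,j}^{-t}$. The same processes serve every $i$. With $q_i(c\mid b)=\Pr(C=c\mid B_i=b)$, define

$$
\rho_i(c\mid b)=\frac{q_i(c\mid b)^{t_i}Z_c(t_i)}{\sum_{c'}q_i(c'\mid b)^{t_i}Z_{c'}(t_i)} .
$$

By (4), the denominator has the law of $Z(t_i)$, so its expected logarithm is $m(t_i)$. Because $\beta_i\ge1$,

$$
\prod_iZ_c(t_i)^{\beta_i}\ \ge\ \prod_i\sum_j\xi_{c,j}^{-\beta_it_i}\ \ge\ Z_c(T). \tag{7}
$$

We may assume that $\mathbb E\log u(\Phi,C)>-\infty$. Fix an environment $\phi$ of positive probability, and write

$$
P(c)=\Pr(C=c\mid\phi),\qquad q_i(c)=q_i(c\mid B_i(\phi)),\qquad a_c=u(\phi,c)\prod_iq_i(c)^{\beta_it_i}.
$$

By (7) and (4), the left side of the lemma, conditional on $\Phi=\phi$, is at least

$$
\mathbb E\log\sum_ca_cZ_c(T)-\sum_i\beta_im(t_i)
=T\log\sum_ca_c^{1/T}+m(T)-\sum_i\beta_im(t_i).
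$$

Jensen's inequality, applied on the support of $P$, gives

$$
\begin{aligned}
T\log\sum_ca_c^{1/T}&\ge\sum_cP(c)\big[\log a_c-T\log P(c)\big]\\
&=\sum_cP(c)\log u(\phi,c)-\sum_i\beta_it_i\sum_cP(c)\log\frac{P(c)}{q_i(c)} .
\end{aligned}
$$

The last sum over $c$ averages over $\phi$ to $I_i$. ∎

### Agreeing on a guess

> **Lemma 2.** Suppose that each member names an element of a finite set, using only the sources that it sees.
>
> (a) For every distribution $r$ there are rules under which, for each $c$, everyone names $c$ with probability at least $r_c^\kappa$. There are also rules for which these probabilities are at least $\frac12\big(r_c/(2k)\big)^\tau$.
>
> (b) For any rules there is a distribution $r$ such that, for each $c$, everyone names $c$ with probability at most $r_c^\tau$.

*Proof.* (a) For the first claim, let each source in a smallest cover draw a value from $r$, and let each member follow one of these sources.

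For the second, discard the values with $r_c=0$ and take an optimal fractional cover $y$. Source $e$ nominates each value $c$, independently, with probability $(r_c/(2k))^{y_e}$. A member's shortlist consists of the values nominated by all the sources that it sees. It names the first value on its shortlist, or a fixed value if the shortlist is empty.

All sources nominate $c$ with probability $(r_c/(2k))^\tau$. A value $c'$ is on a given member's shortlist with probability at most $r_{c'}/(2k)$. So, with probability at least $1/2$, no value other than $c$ is on anyone's shortlist. This event is independent of the nominations of $c$. When both events occur, everyone names $c$.

(b) Linear programming duality gives weights $\eta_i\ge0$ with $\sum_i\eta_i=\tau$ and $\sum_{i\in e}\eta_i\le1$ for every $e$. Omit the members of weight zero. For such weights, Finner's inequality [14] states that

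$$
\mathbb E\prod_ig_i^{\eta_i}\le\prod_i(\mathbb Eg_i)^{\eta_i}
$$

whenever each $g_i\ge0$ depends only on the independent variables $(\omega_e)_{e\ni i}$. Let $g_i$ indicate that member $i$ names $c$, and let $r_i(c)=\mathbb Eg_i$. By the inequality of arithmetic and geometric means,

$$
\Pr(\text{everyone names }c)\le\prod_ir_i(c)^{\eta_i}\le\Big(\sum_i\frac{\eta_i}{\tau}r_i(c)\Big)^\tau .
$$

Take $r=\sum_i(\eta_i/\tau)r_i$. ∎

### The upper bound in Theorem 1

Take any informed strategy, with growth factor $u(\phi,c)$. An uninformed group splits each source into two independent parts. Its members use the first parts to name cue values. Each then follows its informed rule, using the second parts and the value that it named. Since fitness is nonnegative, the growth factor in environment $\phi$ is at least

$$
\sum_c\Pr(\text{everyone names }c)\,u(\phi,c). \tag{8}
$$

By Lemma 2(a), every distribution $r$ therefore satisfies

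$$
R_{\rm no\,inf}\ge\mathbb E\log\sum_cr_c^\tau\,u(\Phi,c)-\tau\log(2k)-\log2 .
$$

Average this inequality over the random distribution of Lemma 1, with $\ell=1$, $B_1$ constant and $\beta_1=\tau$. Optimizing $t_1$ by (6), and then the informed strategy, gives

$$
G\le F_\tau(I)+\tau\log(2k)+\log2 .
$$

The other rules in Lemma 2(a), with $\beta_1=\kappa$, give $G\le F_\kappa(I)$. ∎

The organisms need no access to the Poisson processes. The average only shows that some fixed distribution of guesses does well enough.

### Structured populations

The bound also applies outside clonal groups. Suppose that a rare type is counted in finitely many classes, such as ages, stages, or groups containing different numbers of mutants. Each year its vector of numbers is multiplied by a matrix $M(\Phi;\sigma)$, where $\sigma$ is the phenotype distribution that it uses that year. Its growth rate is

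$$
\liminf_{n\to\infty}\frac1n\,\mathbb E\log\big(\mathbf 1^{\mathsf T}M_n\cdots M_1\mathbf 1\big).
$$

> **Corollary.** Suppose that years are independent and identically distributed, and that each entry of $M(\phi;\sigma)$ is a polynomial in $\sigma$ of degree at most $k$ with nonnegative coefficients. Allow uninformed types to redraw $\sigma$ each year from population-wide noise unrelated to the environment. Then a type that uses $\sigma_c$ on cue $c$ exceeds the supremum of their growth rates by at most $F_k(I(\Phi;C))$.

*Proof.* Checking one monomial at a time gives the entrywise inequality

$$
M\Big(\phi;\sum_c\rho_c\sigma_c\Big)\ge\sum_c\rho_c^k\,M(\phi;\sigma_c).
$$

In the informed product, replace one year at a time by the mixture $\sum_c\rho_c\sigma_c$, with a fresh $\rho$ from Lemma 1 ($\ell=1$, $B_1$ constant, $\beta_1=k$). Conditional on the other years, the total population is a nonnegative linear function of that year's matrix. By Lemma 1, each replacement lowers its expected logarithm by at most $ktI+km(t)-m(kt)$. Sum over years, divide by $n$, and use (6). ∎

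The polynomial condition describes interactions among at most $k$ independently developing mutants and any number of residents whose behavior is fixed. Their interests need not coincide.

## 6 Reaching the bound

In a *matching game*, the phenotypes are the cue values, and a group has positive fitness only when all its members choose the same one. Equation (4) suggests which matching game to use. If the payoffs are independent copies of $S_\tau$, then $\sum_cr_c^\tau S_{\tau,c}$ has the same law for every $r$, so hedging achieves nothing. A cue that leans toward the larger payoffs is then especially valuable.

> **Lemma 3.** Let $d_1,\dots,d_\ell>1$ and $0<s<1/\max_id_i$. Let $\Phi$ be an $\ell\times n$ array of independent variables $Y_{i,c}$, where $Y_{i,c}$ has the law of $S_{d_i}$. Let $B_i$ be the array with row $i$ deleted. Choose $C=c$ with probability proportional to $V_c=\prod_iY_{i,c}^{\,s}$. Then, as $n\to\infty$,
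> $$\mathbb E\log Y_{i,C}\to\Lambda_{d_i}'(s),\qquad \limsup I(\Phi;C\mid B_i)\le D_{d_i}(s).$$

*Proof.* Write $\bar V=n^{-1}\sum_cV_c$. By symmetry,

$$
\mathbb E\log Y_{i,C}=\mathbb E\big[V_1\log Y_{i,1}/\bar V\big].
$$

By (5), $V_1\log Y_{i,1}$ has a finite absolute moment of some order greater than one, and $V_1$ has all negative moments. Jensen's inequality then bounds every moment of $1/\bar V$ uniformly in $n$. By Hölder's inequality the integrands are uniformly integrable. The law of large numbers and the independence of the rows give the limit

$$
\frac{\mathbb E[V_1\log Y_{i,1}]}{\mathbb EV_1}=\Lambda_{d_i}'(s).
$$

For any kernel $q$, we have $I(\Phi;C\mid B_i)\le\mathbb E\log[\Pr(C\mid\Phi)/q(C\mid B_i)]$. Take $q(c\mid B_i)$ proportional to $W_c=\prod_{j\ne i}Y_{j,c}^{\,s}$, and let $\bar W$ be the mean of these numbers. Then

$$
I(\Phi;C\mid B_i)\le s\,\mathbb E\log Y_{i,C}+\mathbb E\log\bar W-\mathbb E\log\bar V .
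$$

The last two logarithms are bounded in $L^2$, since $(\log v)^2\le4(v+1/v)$. Their expectations therefore converge, and their difference tends to $\log(\mathbb EW_1/\mathbb EV_1)=-\Lambda_{d_i}(s)$. ∎

These environments are continuous, but they can be made finite. Fix $n$, and consider a matching game whose log payoffs are linear combinations of the $\log Y_{i,c}$. Round each $\log Y_{i,c}$ down to a multiple of $2^{-N}$ and clip it to $[-N,N]$. Use the rounded values for the environment, the background knowledge and the payoffs, and keep the same variable $C$.

Every strategy in the rounded model is also a strategy in the original one. Its two growth rates differ by at most the expected largest change in a log payoff, which tends to zero as $N\to\infty$. The informations $H(C\mid B_i)-H(C\mid\Phi)$ converge by martingale convergence, since $C$ takes finitely many values. So we may use these continuous games, provided that their informations lie strictly below the permitted amounts.

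### The lower bound in Theorem 1

If $I=0$, then $F_\tau(0)=0$ and there is nothing to prove. If $\tau=1$, use the model of Section 2 with one choice for the whole group, a perfect cue and $H(\Phi)=I$.

Otherwise, let $s_*$ solve $D_\tau(s_*)=I$, and take $0<s<s_*$. Apply Lemma 3 with one row and $d_1=\tau$, and pay $Y_c=Y_{1,c}$ when everyone chooses $c$. For large $n$, the cue carries less than $I$ nats. By Lemma 2(b), (4) and (5),

$$
R_{\rm no\,inf}\le\sup_r\ \mathbb E\log\sum_cr_c^\tau Y_c=\gamma(\tau-1).
$$

Informed members can all choose $C$, so $R_{\rm inf}\ge\mathbb E\log Y_C$. Letting $n\to\infty$ and then $s\uparrow s_*$, we obtain

$$
G^*(I)\ge\Lambda_\tau'(s_*)-\gamma(\tau-1)=\frac{I+\Lambda_\tau(s_*)}{s_*}-\gamma(\tau-1)=F_\tau(I).
$$

This completes the proof of Theorem 1. ∎

### Limited coordination by the founder

Suppose that the founder can also give all members a common random label with $L$ possible values, for a fixed finite $L$. The label is independent of the environment, the cue and the sources, and its distribution $\pi$ is part of the strategy. Theorem 1 then remains true, with $\tau$ and $\kappa$ computed without the label.

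The proof of the upper bound is unchanged, as is the case $\tau=1$. For the lower bound with $\tau>1$, add to the environment an independent variable $J$, uniform on $\{1,\dots,L\}$. Let the phenotypes be pairs $(c,j)$. Pay $Y_c$ when everyone chooses $(c,J)$, and nothing otherwise. An informed group can use a uniform label to choose $j$, and obtains the rate $\mathbb E\log Y_C-\log L$.

Let $a_{c,j}$ be the probability that an uninformed group agrees on $(c,j)$. Apply Lemma 2(b) for each label $v$. Subadditivity and concavity of $x^{1/\tau}$ give

$$
\sum_{c,j}a_{c,j}^{1/\tau}\le\sum_v\pi_v^{1/\tau}\le L^{1-1/\tau}.
$$

By (4) and Jensen's inequality, the uninformed rate is

$$
\gamma(\tau-1)+\frac{\tau}{L}\sum_j\log\sum_ca_{c,j}^{1/\tau}\ \le\ \gamma(\tau-1)-\log L .
$$

Both estimates have fallen by $\log L$, so their difference is as before.

## 7 Signals among members with different knowledge

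A public signal may be news to one member and nearly redundant to another. In this section the members randomize independently. Member $i$ knows a function $B_i$ of the environment, whether or not it attends to the cue. The cue is still common to all groups.

> **Theorem 2.** Let $k\ge2$ and $I_1,\dots,I_k>0$. Over all finite models with independently randomizing members and $I(\Phi;C\mid B_i)\le I_i$ for each $i$,
> $$\sup G=\min_{t_1,\dots,t_k>1}\Big\{\sum_i\big[t_iI_i+m(t_i)\big]-m\Big(\sum_it_i\Big)\Big\}. \tag{9}$$

*Proof.* For the upper bound, let member $i$ guess the cue from $\rho_i(\cdot\mid B_i)$. Apply (8) and Lemma 1 with $\ell=k$ and every $\beta_i=1$.

For the lower bound, put $\psi(t)=t\log\Gamma(1-1/t)$ and $T=\sum_it_i$. The expression in braces is

$$
\sum_i[t_iI_i+\psi(t_i)]-\psi(T)-\gamma(k-1).
$$

The function $\psi$ is positive, diverges as $t\downarrow1$, and is bounded on $[2,\infty)$. The minimum is therefore attained at an interior point $t$. At that point set $d_i=T/t_i$ and $s_*=1/T$. Then $d_i>1$, $\sum_i1/d_i=1$ and $s_*<1/d_i$. Differentiating in $t_i$ gives

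$$
I_i=\psi'(T)-\psi'(t_i)=D_{d_i}(s_*). \tag{10}
$$

Use the environment, background knowledge and cue of Lemma 3, with $k$ rows and $0<s<s_*$. For large $n$, all the informations lie strictly below their permitted amounts. Pay $\prod_iY_{i,c}^{1/d_i}$ when everyone chooses $c$.

For any uninformed strategies $r_i(c\mid B_i)$, Hölder's inequality bounds the growth factor:

$$
\sum_c\prod_i\Big[r_i(c\mid B_i)\,Y_{i,c}^{1/d_i}\Big]\le\prod_i\Big[\sum_cr_i(c\mid B_i)^{d_i}\,Y_{i,c}\Big]^{1/d_i}.
$$

Row $i$ is independent of $B_i$. By (4), the $i$th sum on the right therefore has the law of $S_{d_i}$. Hence

$$
R_{\rm no\,inf}\le\sum_i\frac{\gamma(d_i-1)}{d_i}=\gamma(k-1).
$$

Informed members can again all choose $C$. Round as in Section 6, let $n\to\infty$ and $s\uparrow s_*$, and use (10). This gives

$$
\sup G\ge\sum_i\frac{\Lambda_{d_i}'(s_*)}{d_i}-\gamma(k-1)=\sum_it_i\big[I_i+\Lambda_{d_i}(s_*)\big]-\gamma(k-1).
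$$

Since $\sum_it_i\Lambda_{d_i}(s_*)=\sum_i\psi(t_i)-\psi(T)$, this is the right side of (9). ∎

If the whole distribution of the cue is known, we can be more specific.

> **Theorem 3.** Fix a finite joint distribution of $(\Phi,C)$ and the functions $B_i$. For independently randomizing members, the supremum over all finite phenotype sets and fitness functions is
> $$\sup_wG=\min_U\Big\{\sum_{i=1}^kH(C\mid B_i,U)-H(C\mid\Phi,U)\Big\}. \tag{11}$$
> Here $U$ ranges over finite random variables that are jointly distributed with $(\Phi,C)$ and independent of $\Phi$.

*Proof.* Hold the law of $\Phi$ fixed. For a channel $Q(c\mid\phi)$ and a real array $z(\phi,c)$, put

$$
h(Q)=\sum_iH_Q(C\mid B_i)-H_Q(C\mid\Phi),\qquad
A(z)=\max_{r_1,\dots,r_k}\mathbb E\log\sum_ce^{z(\Phi,c)}\prod_ir_i(c\mid B_i).
$$

Apply the identity $\log\sum_ca_c=\max_Q\sum_cQ(c)\log(a_c/Q(c))$ in each environment, and then maximize over the $r_i$. This gives

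$$
A(z)=\max_Q\{\mathbb E_Qz-h(Q)\}.
$$

Informed strategies with everywhere positive growth factor $u$ approach $R_{\rm inf}$, since each member can choose a uniform phenotype with a small probability. Taking $z=\log u$ in (8) shows that

$$
G\le\sup_z\{\mathbb Ez(\Phi,C)-A(z)\}.
$$

Conversely, the matching game with payoffs $e^{z}$ has $R_{\rm no\,inf}=A(z)$ and $R_{\rm inf}\ge\mathbb Ez(\Phi,C)$.

Thus $\sup_wG$ is the double convex conjugate of $h$, evaluated at the given channel. The function $h$ is continuous on a compact convex set. By the Fenchel–Moreau and Carathéodory theorems, its double conjugate is the least average of $h$ over finite mixtures that reproduce the channel. Such a mixture is precisely a variable $U$ independent of $\Phi$. ∎

Now write $I_i=I(\Phi;C\mid B_i)$, and let $\bar I$ be the mean of these numbers. The expression in braces in (11) is at least

$$
\sum_iI(\Phi;C\mid B_i,U)=\sum_iI(\Phi;C,U\mid B_i)\ge\sum_iI_i .
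$$

Lemma 1 with equal $t_i$ gives $G\le F_k(\bar I)$. By (3), every cue therefore satisfies

$$
\sum_iI_i\ \le\ \sup_wG\ \le\ \sum_iI_i+k\,[\log(2+\bar I)+2].
$$

Up to this logarithmic term, the greatest value of a public signal is the total of what its listeners learn. Suppose, for instance, that $\Phi=(B_1,B_2)$ and that $C$ is the record of a conversation between two members, the same in every group. Then $I_1+I_2$ is the *internal information cost* studied in communication complexity [18].

## 8 Discussion

In the groups studied here, the information in a cue still limits its fitness value, whatever the fitness function. To state the limit, however, one must know how the members can coordinate their random choices.

Why should that matter? An uninformed lineage covers the possible environments by spreading its descendants among phenotypes. A solitary genotype can place a fraction $r_c$ of its descendants on each option $c$. A social genotype needs whole groups on an option, and by Lemma 2 the attainable fractions are, within a constant factor, $r_c^\tau$. The remaining groups disagree. When a cue cuts a long list of equally likely options in half, the attainable fraction rises by roughly $2^\tau$. This accounts for the leading term $\tau I$.

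Weak cues act differently. Disagreement can make compromise costly, so that a group faces several separate strategies of equal merit. A slight change in the odds then justifies a complete change of behavior. The gain is of first order in that change, while the information is of second order. The cue of Example 1 carries about $0.005$ nats. It can add at most $0.005$ to the log growth rate of a solitary organism, but it adds more than $0.1$ to that of the pair. The limit for pairs at this level of information is about $0.23$. Coordination alone does not produce the gain, since $F_\kappa(0)=0$.

The second line of (2) also connects with communication theory. After division by $d$, its constant term tends to $1-\gamma$ as $d$ grows, which is Li's constant for channel simulation [13]. Finite group size, overlapping sources and unequal knowledge determine the further structure found here.

The results have limits. The extremal games use many phenotypes and widely spread payoffs, so the theorems describe what a cue can be worth and not what it typically is worth. When $\tau<\kappa$, we have not determined the exact value between the two bounds of Theorem 1. Finally, the cue is common to all groups. If members perceive it with independent errors, the upper bounds still hold in terms of the information in the common cue, because a strategy can reproduce those errors. They need not hold in terms of the smaller information in one member's perception [7].

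Within these limits, the theory suggests that social organisms can be selected to pay substantial costs for cues far too unreliable to justify the same expense in a solitary species.
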